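\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\capa}{cap}

\title{\LARGE\bf On the values and the computability of\\ reachability entropy for linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability entropy is the infimal data rate at which a reach-while-stay specification can be enforced. We determine the values it takes for linear systems with rational data. A nonnegative real number is the entropy of such a system, with a scalar disturbance and with boxes as input, safe and target sets, if and only if it is upper semicomputable. This holds already for nilpotent systems whose target can be reached in one step. The same numbers occur for stable systems without disturbance if the target is a polytope and the initial states are restricted to a segment. In that construction the entropy is also the infimal capacity of a constant-rate channel. In neither class can an algorithm approximate the entropy within a fixed additive error. In contrast, for rational linear systems without disturbance, with semilinear constraints and a bounded safe set all of whose points are initial states, we give an algorithm that approximates the entropy to any accuracy whenever it is finite. If in addition the spectral radius is at most one, we give an exact formula.
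\end{abstract}

\section{INTRODUCTION}

When a feedback loop is closed over a digital channel, the designer needs to know how many bits per time step the control task requires. For the stabilization of a linear system, the answer is the sum of the logarithms of the moduli of the unstable eigenvalues \cite{TM,NFZE}. For other tasks, the required rate has been identified with an entropy of the open-loop system, and the problem becomes that of evaluating this entropy.

Entropies for set invariance were introduced in \cite{NEMM,CK} and extended to uncertain systems in \cite{TRZ}, where a lower bound for linear systems was also derived. Upper bounds from finite abstractions were computed in \cite{TKZ}, and formulas for certain partitions and finite systems were obtained in \cite{ZHZ}. Tomar and Zamani \cite{TZ} defined an entropy $h(Q,T)$ for the task of reaching a set $T$ without leaving a set $Q$, and proved a data-rate theorem for it. They bounded it from above by means of feedback refinement relations \cite{RWR}, and observed that it can be positive for a stable scalar linear system. Their work leaves open what replaces the eigenvalue formula, and whether the entropy can be computed rather than only overestimated.

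Negative answers to such questions are known for other classes of systems. The topological entropy of piecewise affine maps is uncomputable \cite{Koiran}. The entropies of multidimensional shifts of finite type are exactly the nonnegative upper semicomputable numbers \cite{HM}, and our main statement is modelled on that result. For linear control systems, reachability is undecidable when the input set is a finite union of affine subspaces, and is at least as hard as the Positivity Problem when it is a polytope \cite{FOPSW}. The stability of linear model predictive control is undecidable \cite{Lofberg}. These results on linear systems concern yes-or-no properties. They do not say whether the data rate of a task that is known to be feasible can be approximated.

Here we answer both questions. Theorem~\ref{thm:main} shows that the finite reachability entropies of rational linear systems with polytopic data are exactly the nonnegative upper semicomputable numbers. No further values occur for nonlinear semialgebraic systems with rational data. We give two realizations. The first has a nilpotent system matrix and one scalar disturbance. The second has no disturbance, but its initial states form a segment in $Q$. Theorem~\ref{thm:alg} shows that one of these two features is necessary: without disturbance, and with every state of the bounded set $Q$ initial, a finite entropy can be computed to any accuracy.

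We use three ideas from elsewhere: the simulation of machines by piecewise linear recurrences \cite{SS}, the evaluation of circuits by linear programs \cite{DLR}, and the counting of itineraries of piecewise affine maps through their local multiplicity \cite{Buzzi}.

\emph{\textbf{Notation.}} Logarithms have base $2$. For a vector $x$, $|x|$ is the $1$-norm and $x_+$ is the componentwise positive part. The all-ones vector is $\one$, and vector inequalities are componentwise. A \emph{box} is a product of compact intervals. A set is \emph{semilinear} if it is a finite Boolean combination of half-spaces. A real number is \emph{upper semicomputable} if it is the limit of a computable nonincreasing sequence of rationals.

\section{Reachability Entropy}

A \emph{system} is a triple $(X,U,F)$, where $F(x,u)\subseteq X$ is the nonempty set of successors of $x\in X$ under $u\in U$. It is \emph{linear} if $X$ is a Euclidean space and
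\[
F(x,u)=Ax+Bu+W .
\]
We are given a safe set $Q\subseteq X$, a target $T\subseteq Q$ and an initial set $K\subseteq Q$, and we write $S:=Q\setminus T$. The data are \emph{rational} if all matrices and defining inequalities have rational coefficients.

In a finite rooted tree, $|\nu|$ denotes the depth of the node $\nu$. Its \emph{cost} $c(\nu)$ is the sum, over the proper ancestors of $\nu$, of the logarithm of their number of children. If $\mathcal N$ is a set of nodes in the subtree of $\nu$, none an ancestor of another, then induction gives Kraft's inequality
\begin{equation}\label{eq:kraft}
\sum_{\nu'\in\mathcal N}2^{-c(\nu')}\le 2^{-c(\nu)} .
\end{equation}

\begin{definition}[reach tree]\label{def:tree}
A \emph{reach tree} is a finite rooted tree whose non-root nodes $\nu$ carry a nonempty set $X_\nu\subseteq S$ and an input $u_\nu\in U$, such that
\begin{enumerate}
\item the sets of the children of the root cover $K\setminus T$;
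\item for every non-root node $\nu$, the sets of its children cover $F(X_\nu,u_\nu)\setminus T$.
\end{enumerate}
A node is an \emph{exit} if $F(X_\nu,u_\nu)$ meets $T$. The \emph{rate} of the tree is the maximum of $c(\nu)/|\nu|$ over its exits (zero if there are none). The \emph{reachability entropy} $h(K,Q,T)$ is the infimum of the rates, and $h(Q,T):=h(Q,Q,T)$.
\end{definition}

The children of a node are the symbols that the coder may send next. The number $h(Q,T)$ is the entropy of \cite{TZ}. Indeed, the sequences of a reach-spanning set are the paths to the exits followed by $T$, and deleting empty sets, repeated siblings or superfluous sequences does not increase the rate. In \cite{TZ} the value zero is also assigned whenever one constant input solves the task. If a reach tree exists, this agrees with Definition~\ref{def:tree}, since that input can be applied for a long time before the tree is used.

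We also consider a channel with a fixed schedule. Let $\capa(K,Q,T)$ be the infimum of the $R\ge0$ for which there is a reach tree whose nodes of depth $t$ have at most $2^{\lfloor R(t+1)\rfloor-\lfloor Rt\rfloor}$ children. Such a tree has $c(\nu)\le R|\nu|$ at every node, so
\begin{equation}\label{eq:cap}
h(K,Q,T)\le\capa(K,Q,T).
\end{equation}

\begin{lemma}\label{lem:usc}
Let $U,K,Q,T$ and the graph of $F$ be semialgebraic with rational coefficients. If $h(K,Q,T)$ is finite, then it is upper semicomputable.
\end{lemma}
\begin{proof}
Take a finite rooted tree in which some non-root nodes are marked. Given inputs $u_\nu$, define sets $\bar X_\nu$ from the leaves upwards: $x\in S$ belongs to $\bar X_\nu$ if $F(x,u_\nu)$ is covered by the sets of the children of $\nu$, together with $T$ if $\nu$ is marked. Call the marked tree feasible if, for some inputs, the sets of the children of the root cover $K\setminus T$. Feasibility is a first-order sentence over the reals, hence decidable \cite{Tarski}.

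A reach tree with its exits marked is feasible, because $X_\nu\subseteq\bar X_\nu$. Conversely, deleting the subtrees at nodes with $\bar X_\nu=\varnothing$ turns a feasible tree into a reach tree whose exits are all marked. Thus the entropy is the infimum, over a decidable set of marked trees, of the computable numbers $\max_{\nu\text{ marked}}c(\nu)/|\nu|$.
\end{proof}

\section{Values of the Entropy}

We first express an upper semicomputable number as the lower density of the output of a machine. We then make a coder pay for this output.

\subsection{Counter machines}

A \emph{counter machine} has finitely many control states, each with an output bit, and finitely many counters with values in $\Z_{\ge0}$. In each step it reads its state and the set of counters that are zero. It then changes state and adds to each counter an integer that is at least $-1$, and at least $0$ if the counter is zero. Such machines evaluate all computable functions \cite{Minsky}.

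\begin{lemma}\label{lem:machine}
Let $\alpha$ be the limit of a computable nonincreasing sequence of rationals $q_k\in[0,1/2]$. From a program for the sequence one can construct a counter machine whose output bits $\beta_0,\beta_1,\dots$ satisfy, with $D_n:=\sum_{t<n}(\beta_t-\alpha)$,
\begin{equation}\label{eq:D}
D_n\ge0,\quad \liminf_{n\to\infty}\frac{D_n}{n}=0,\quad \sum_{n\ge0}2^{-D_n}<32 .
\end{equation}
\end{lemma}
\begin{proof}
For $k\ge4$ put $a_k:=\lfloor kq_k\rfloor+1$ and $b_k:=k-a_k$. Both are positive, $a_k\ge\alpha k$, and $a_k/k\to\alpha$.

The machine works in rounds, starting with $k=4$. A round consists of one step of a background program with output $1$, then $a_k$ steps with output $1$, and then $b_k$ steps with output $0$. To count $a_k$ steps without losing this number, the machine keeps $a_k-1$ in one of two counters and moves it to the other, one unit per step, the last step being the zero test. It treats $b_k$ likewise. The background program computes the next pair on separate counters. When it has finished, the finite control switches to these counters from the next round on. The background program then clears the old ones and starts on the following pair.

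Hence $k\to\infty$, and round $j\ge0$ has length $k+1\le j+5$. A round increases $D$ by $1-\alpha+a_k-\alpha k$, which is at least $1/2$ and is $o(k)$. So $D_n/n\to0$ along the ends of the rounds. Within a round, $D$ first rises and then does not rise, so $D\ge j/2$ throughout round $j$. Finally, $\sum_{j\ge0}(j+5)2^{-j/2}<32$.
\end{proof}

\begin{lemma}\label{lem:relu}
The configurations of a counter machine can be encoded effectively by rational vectors $\xi\in[0,1]^d$ so that one step is
\[
\xi\mapsto\Phi(\xi):=(M\xi)_+ ,
\]
where $M$ is a rational matrix depending only on the transition table. The output bit and the numbers $2^{-n_j}$, where $n_j$ are the counter values, are coordinates of $\xi$. In these coordinates $M\xi$ is nonnegative for every encoded configuration.
\end{lemma}
\begin{proof}
Add a dummy counter $n_0=0$ and put $\zeta_j:=2^{-n_j}$, so that $\zeta_0=1$. The coordinates of $\xi$ are the output bit, the $\zeta_j$, and numbers $\pi_{q,Z,j}$ indexed by a state $q$, a set $Z$ of proper counters, and $j\ge0$. Here $\pi_{q,Z,j}=\zeta_j$ if the state is $q$ and all counters in $Z$ are zero, and $\pi_{q,Z,j}=0$ otherwise.

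The sum $\sum_{Z'\supseteq Z}(-1)^{\#(Z'\setminus Z)}\pi_{q,Z',j}$ equals $\zeta_j$ if the state is $q$ and the set of zero counters is exactly $Z$, and it vanishes otherwise. The pair $(q,Z)$ determines the next state and the factor by which $\zeta_j$ is multiplied. Therefore the next values $\zeta_j'$, the indicators $\sigma_q'$ of the next state, and the next output bit are linear functions of $\xi$. A nonzero counter has $\zeta_i'\le1/2$, so
\[
\pi'_{q,Z,j}=\Big(\zeta_j'-(\zeta_0'-\sigma_q')-2\sum_{i\in Z}(\zeta_0'-\zeta_i')\Big)_+ .
\]
This defines $M$.
\end{proof}

From now on $\xi_t=\Phi^t(\xi_0)$ is the encoded run, and $\mu\ge1$ is a rational number with $|Mx|\le\mu|x|$ for all $x$. The map $\Phi$ is then $\mu$-Lipschitz.

\subsection{Counter values as optima of linear programs}

The next lemma obtains a counter value from convex constraints alone. The variable $g$ bounds a convex function from above, the dual variable $p$ bounds a slightly larger function from below, and the difference of the two functions is the desired output.

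Let $o$ be the coordinate $2^{-n_j}$ of some counter, let $e_o$ be the corresponding unit vector, and put $z_t:=(\xi_t)_o$ and $\gamma:=1/(2\mu)$. A \emph{path} is a sequence of points
\[
y_t=(x_t,g_t,p_t)\in[0,2]^d\times[0,2d]\times[0,2]^d
\]
with $y_0=(\one,0,e_o)$ and
\begin{equation}\label{eq:path}
\begin{gathered}
x_t\ge Mx_{t+1},\qquad g_{t+1}\ge \one^\top x_{t+1}+\gamma g_t,\\
p_{t+1}\le\one+\gamma M^\top p_t .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:lp}
For every $n\ge0$, the maximum of $p_n^\top\xi_0-g_n$ over the paths $y_0,\dots,y_n$ with $x_n\ge\xi_0$ equals $\gamma^nz_n$.
\end{lemma}
\begin{proof}
On $\R^d_{\ge0}$ define $V_0:=0$ and $V_{t+1}(x):=|x|+\gamma V_t(\Phi(x))$. If $V_t$ is $2$-Lipschitz, then the second summand is $1$-Lipschitz. By induction, every $V_t$ is $2$-Lipschitz and nondecreasing in each coordinate. We claim that along any path, and for all $\xi\ge0$,
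\begin{equation}\label{eq:dual}
g_t\ge V_t(x_t),\qquad p_t^\top\xi\le V_t(\xi)+\gamma^t\,\Phi^t(\xi)_o .
\end{equation}
Both hold for $t=0$. The first propagates because $x_t\ge\Phi(x_{t+1})$ and $V_t$ is nondecreasing. The second propagates because $p_t\ge0$ gives
\[
p_{t+1}^\top\xi\le|\xi|+\gamma p_t^\top M\xi\le|\xi|+\gamma p_t^\top\Phi(\xi).
\]
If $x_n\ge\xi_0$, then \eqref{eq:dual} yields $p_n^\top\xi_0-g_n\le\gamma^nz_n$.

For equality, take $x_t:=\xi_{n-t}$ and $g_t:=V_t(\xi_{n-t})$ for $1\le t\le n$. Let $p_t$ agree with $\one+\gamma M^\top p_{t-1}$ on the support of $\xi_{n-t}$ and vanish elsewhere. We have $g_t\le2d$, and $\one+\gamma M^\top p\in[0,2]^d$ whenever $p\in[0,2]^d$. So this is a path. The vectors $M\xi_{n-t}$ and $\xi_{n-t+1}$ agree on the support of $p_{t-1}$, by construction for $t\ge2$ and by Lemma~\ref{lem:relu} for $t=1$. Hence
\[
p_t^\top\xi_{n-t}=|\xi_{n-t}|+\gamma\,p_{t-1}^\top\xi_{n-t+1},
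\]
which gives $p_n^\top\xi_0=V_n(\xi_0)+\gamma^nz_n$.
\end{proof}

\subsection{The set of entropies}

We impose constraints on consecutive inputs as follows. Let $Y$ be a box. Suppose that a rule for passing from $y\in Y$ to $y'\in Y$, possibly depending on $w\in[0,1]$, requires finitely many rational convex piecewise affine functions to be nonpositive. It can be written as $E_0w+E_1y+E_2y'\le e$. Consider the linear dynamics
\begin{equation}\label{eq:real}
y'=u,\qquad r'=E_0w+E_1y+E_2u,\qquad u\in Y .
\end{equation}
Let $P$ be a box whose upper corner is $e$ and whose lower corner lies below $e$ and below all possible values of $r'$. Then $r'\in P$ if and only if the rule is obeyed.

\begin{theorem}[values of the entropy]\label{thm:main}
For a real number $h\ge0$ the following are equivalent.
\begin{enumerate}
\item[(a)] $h$ is upper semicomputable.
\item[(b)] $h=h(K,Q,T)$ for some rational semialgebraic data.
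\item[(c)] $h=h(Q,T)$ for a rational linear system in which $A^2=0$, $W$ is a segment, $U,Q,T$ are boxes, and finitely many inputs suffice to send every state of $Q$ into $T$ in one step.
\item[(d)] $h=h(K,Q,T)=\capa(K,Q,T)$ for a rational linear system in which $W=\{0\}$, $A$ has spectral radius less than one, $U$ and $Q$ are boxes, $T$ is a convex polytope, and $K$ is a segment.
\end{enumerate}
\end{theorem}
\begin{proof}
Each of (c) and (d) implies (b), and (b) implies (a) by Lemma~\ref{lem:usc}. Assume (a). Choose an integer $L\ge1$ that is at least twice the first term of a sequence defining $h$, and take the machine of Lemma~\ref{lem:machine} for $\alpha=h/L$.

\emph{Showing (c): the system.} Encode the machine by Lemma~\ref{lem:relu}. Let $b$ be the coordinate of the output bit and put $\delta:=4^{-L}$. We use
\[
y=(x,s,v,\rho),\quad x\in[0,1]^d,\ s\in[0,\delta],\ v\in[0,1].
\]
The vector $\rho$ has one entry for the symbol $*$ and one for each $I\subseteq\{1,\dots,d\}$. Define the convex functions
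\begin{align*}
f_*&:=|x'-\xi_0|-s',\\
f_I&:=\sum_{i\in I}\big(|x_i'-(Mx)_i|+(-(Mx)_i)_+\big)\\
&\qquad+\sum_{i\notin I}\big(x_i'+((Mx)_i)_+\big)+\mu s-s' .
\end{align*}
Minimizing separately in each coordinate gives
\begin{equation}\label{eq:min}
\min_I f_I=|x'-\Phi(x)|+\mu s-s' .
\end{equation}
The entries of $\rho$ range over $[-C,C]$, where the rational $C>0$ bounds the moduli of these functions. This defines the box $Y$. The rule is
\begin{equation}\label{eq:rule}
\begin{gathered}
\rho'_*\ge f_*,\qquad \rho'_I\ge f_I\ \text{ for all } I,\\
|w-v'|\le\tfrac12\,(2^{-L}+1-x_b).
\end{gathered}
\end{equation}
The state is $(w,y,r)$. It evolves by \eqref{eq:real}, and $w'\in[0,1]$ is chosen by the disturbance. Thus $A^2=0$ and $W$ is a segment. Put $U:=Y$ and $Q:=[0,1]\times Y\times P$, and let $T$ be the part of $Q$ where $\rho\ge0$.

Divide $[0,1]$ into $2^L$ equal intervals. Taking for $v'$ the midpoint of the interval containing $w$ always satisfies the last inequality of \eqref{eq:rule}. Together with $\rho'=C\one$, this sends every state of $Q$ into $T$ with $2^L$ inputs. If $x_b=0$, the single value $v'=1/2$ serves all $w$.

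\emph{Showing $h(Q,T)\le h$.} Fix $n\ge1$ and put $s_t:=\delta(2\mu)^{t-n}$. The first input sets $x'=\xi_0$, $s'=s_0$ and $\rho'_*=-s_0$. The next $n-1$ inputs set $x'=\xi_t$ and $s'=s_t$ for $t=1,\dots,n-1$, and $\rho'_I=f_I<0$ for a set $I$ attaining \eqref{eq:min}. All other entries of $\rho'$ equal $C$. One more input, with $\rho'=C\one$, enters $T$.

Only $v'$ depends on the transmitted symbols. It needs $2^L$ symbols in the first step, and $2^{L\beta_t}$ symbols when $x=\xi_t$. All exits have depth $n+1$ and cost $L+hn+LD_n$. By \eqref{eq:D}, $h(Q,T)\le h$.

\emph{Showing $h(Q,T)\ge h$.} We walk down an arbitrary reach tree. At depth $t$ we maintain a pair $(y,r)$ and an integer $k_t\ge0$ such that $|x-\xi_{k_t}|\le s$, and such that all states $(w,y,r)$ with $w\in[0,1]$ lie in $S$ and are covered by the children of the current node. At the root we take $x=\xi_0$, $s=0$, $\rho=-C\one$ and $k_0=0$.

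If $\beta_{k_t}=1$, then $x_b\ge1-\delta$. By \eqref{eq:rule}, the values of $w$ covered by one child then lie in an interval of length $2^{-L}+\delta<1/(2^L-1)$. So in all cases the node has at least $2^{L\beta_{k_t}}$ children.

Move to a child containing $(0,y,r)$ and apply its input. If $\rho'\ge0$, the child is an exit and we stop. Otherwise the successors $(w',y',r')$ all lie in $S$, and $f_*<0$ or $\min_If_I<0$. In the first case put $k_{t+1}:=0$. In the second put $k_{t+1}:=k_t+1$, which is allowed because
\[
|x'-\xi_{k_t+1}|\le|x'-\Phi(x)|+\mu s<s' .
\]
The tree is finite, so we stop at an exit of some depth $n$. The sequence $k_0,\dots,k_{n-1}$ is a concatenation of blocks $0,1,2,\dots$, and $D\ge0$ applies to each block. The cost of the exit is therefore at least $L\sum_{t<n}\beta_{k_t}\ge hn$. This proves (c).

\emph{Showing (d): the system.} Add to the machine a counter that starts at $5$ and increases by $L\beta_t$ at time $t$. Encode the new machine and apply Lemma~\ref{lem:lp} to this counter, so that
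\begin{equation}\label{eq:z}
z_n=2^{-5-hn-LD_n}.
\end{equation}
Realize the rule \eqref{eq:path} by \eqref{eq:real}, without $w$, and adjoin the scalar system
\[
\theta'=\gamma\theta+v,\qquad v\in[-1,1].
\]
The eigenvalues of $A$ are $0$ and $\gamma\le1/2$. With any rational $r_0\in P$, put
\begin{align*}
Q&:=[-1,1]\times Y\times P,\qquad K:=[-1,1]\times\{(y_0,r_0)\},\\
T&:=\{(\theta,y,r)\in Q\mid x\ge\xi_0,\ |\theta|\le p^\top\xi_0-g\}.
\end{align*}

\emph{Showing $h(K,Q,T)\ge h$.} Suppose that a reach tree has rate at most $h$. By \eqref{eq:kraft}, it has at most $2^{hn}$ exits of depth $n$. An exit fixes the inputs, so $\theta_n-\gamma^n\theta_0$ is constant over the trajectories that enter $T$ there. These trajectories stay in $Q$, and Lemma~\ref{lem:lp} gives $|\theta_n|\le\gamma^nz_n$. Their initial values $\theta_0$ thus lie in an interval of length $2z_n$. The initial values that are already in $T$ form an interval of length $2z_0$. All these intervals must cover $[-1,1]$. However, by \eqref{eq:D} and \eqref{eq:z}, their total length is at most $2\sum_{n\ge0}2^{hn}z_n<2$.

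\emph{Showing $\capa(K,Q,T)\le h$.} Let $R>h$. By \eqref{eq:D} and \eqref{eq:z}, there is $n\ge1$ with $2^{-\lfloor Rn\rfloor}\le z_n$. Divide $[-1,1]$ into $2^{\lfloor Rn\rfloor}$ equal intervals. During the steps $0,\dots,n-1$ the coder sends, according to the schedule, the index of the interval containing $\theta_0$. The controller applies a maximizing path of Lemma~\ref{lem:lp}. It uses $v=0$, except in the last step, where $v$ is $-\gamma^n$ times the midpoint of the interval. The state stays in $Q$ and $|\theta_n|\le\gamma^nz_n$, so $T$ is reached by time $n$. Labelling each symbol sequence by the states of the trajectories that produce it and have not yet arrived gives a reach tree with the required schedule. With \eqref{eq:cap}, this proves (d).
\end{proof}

\begin{corollary}\label{cor:gap}
Let $N\ge1$ be an integer. No algorithm decides, for data as in (c) whose entropy is promised to be $0$ or $N$, which value it has. The same holds for (d). In both cases $A$ and $B$ can be fixed in advance, depending only on $N$.
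\end{corollary}
\begin{proof}
For a given program, let the $k$th term of the sequence defining $h$ be $0$ if the program halts within $k$ steps, and $N$ otherwise. Take $L=2N$. All the constructions are effective, so such an algorithm would solve the halting problem. If the program is stored in the initial value of a counter and interpreted by a universal background program, then $M$ does not depend on it. The vector $\xi_0$ does not enter $A$ or $B$.
\end{proof}

\begin{remark}
In (c) the controller gains by postponing its arrival, which is a feature of averaging up to the arrival time. Statement (d) shows that uncomputability does not depend on this way of measuring the rate.
\end{remark}

\begin{remark}
By \cite[Thm.~2]{TZ}, the entropy of a finite abstraction bounds $h(Q,T)$ from above. The infimum of these bounds is exact. Indeed, given a reach tree, take as abstract states the atoms generated by $Q$, $T$ and the $X_\nu$, and as inputs the $u_\nu$. Join two atoms under an input whenever some of their points are joined. The same tree is then a reach tree of the abstraction. By Corollary~\ref{cor:gap}, however, no general stopping rule can guarantee a prescribed accuracy for these bounds.
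\end{remark}

\section{Numerical Approximation without Disturbance}

In this section $X=\R^d$, $F(x,u)=\{Ax+Bu\}$ and $K=Q$. The data are rational, the sets $U,Q,T$ are semilinear, $Q$ is bounded, $S\ne\varnothing$, and $h(Q,T)<\infty$. Let $N_*<\infty$ be the least number of inputs such that every $x\in S$ is mapped into $Q$ by one of them. We call $S$ \emph{finitely invariant} if finitely many inputs suffice to map every $x\in S$ into $S$.

Our aim is a computable bound on the depth of nearly optimal trees. Consider a finite rooted tree with inputs on its non-root nodes. A non-root leaf $\nu$ \emph{serves} $x\in S$ if, under the inputs on the path to $\nu$, the trajectory of $x$ is in $S$ before time $|\nu|$ and in $Q$ at time $|\nu|$. The tree is \emph{safe} if every $x\in S$ is served by a leaf. Its rate is the maximum of $c(\nu)/|\nu|$ over the leaves.

\begin{lemma}\label{lem:safe}
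$h(Q,T)$ is the infimum of the rates of safe trees.
\end{lemma}
\begin{proof}
Cutting each path of a reach tree at its first exit gives a safe tree of no larger rate. Conversely, take a safe tree of rate $R$. Attach copies of it to its leaves until there are $k$ layers, and then attach a fixed reach tree to every leaf. In each layer, route a trajectory towards a leaf serving its current state. Label each node by the states of the trajectories that pass through it before reaching $T$, and delete unused nodes. This is a reach tree. An exit is either a leaf of a copy, where $c(\nu)\le R|\nu|$, or lies in a final tree, where $|\nu|\ge k$ and $c(\nu)\le R|\nu|+O(1)$. Let $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:dec}
It is decidable whether $S$ is finitely invariant.
\end{lemma}
\begin{proof}
Put $Z_u:=\{x\in S\mid Ax+Bu\notin S\}$. Finite invariance fails exactly when any finitely many $Z_u$ have a common point. We show that this is equivalent to the following condition: there are $x,v_1,\dots,v_d$ such that, for each $u\in U$, we have $x+\sum_i\tau^iv_i\in Z_u$ for all sufficiently small $\tau>0$. The condition is first-order, hence decidable \cite{Tarski}, and it is clearly sufficient.

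For necessity, take an ultrafilter on $S$ containing all $Z_u$. It assigns a sign to each affine function, and so defines a total preorder compatible with the linear structure of the space of affine functions. Such a preorder is lexicographic: separate the positive and negative cones by a hyperplane, and repeat inside it. Thus there are linear functionals $\ell_0\ne0,\ell_1,\dots,\ell_d$ such that the sign of $\varphi$ is that of the first nonzero $\ell_i(\varphi)$, and is zero if there is none. Since $S$ is bounded, each $\varphi$ lies between two constants. We may therefore normalize to $\ell_0(1)=1$ and $\ell_i(1)=0$ for $i\ge1$. Then $\ell_0$ is evaluation at a point $x$, and $\ell_i$ is differentiation along a vector $v_i$. For small $\tau$, the finitely many affine functions defining $Z_u$ have at $x+\sum_i\tau^iv_i$ the signs given by the ultrafilter.
\end{proof}

In the next three lemmas $S$ is finitely invariant. The tuples of inputs of a given length that witness this form a rational semilinear set. A search therefore finds a finite set $U_0$ of rational inputs that does so. Let $\kappa(x)$ be the first input in $U_0$ that maps $x\in S$ into $S$.

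Choose coordinates in which $A$ is in real Jordan form, and let $\|\cdot\|$ be the maximum norm. Let $\Lambda$ be the diagonal matrix whose entry $\lambda_i$ is the maximum of $1$ and the modulus of the eigenvalue of the $i$th coordinate. From the Jordan blocks one computes a polynomial $p$ such that, for $s\le t$,
\begin{equation}\label{eq:jordan}
\begin{gathered}
\|A^sx\|\le p(t)\|\Lambda^tx\|,\\
\|\Lambda^tx\|\le p(t)\,(\|x\|+\|A^tx\|).
\end{gathered}
\end{equation}
A \emph{cell of level $t$} is a set $\Lambda^{-t}(z+[0,1)^d)$ with $z\in\Z^d$.

\begin{lemma}\label{lem:cells}
Given a rational $\varepsilon>0$, one can compute $n_0$ such that the following hold for all $t\ge n_0$.
\begin{enumerate}
\item The states served by a leaf of depth $t$ lie in at most $2^{\varepsilon t}$ cells of level $t$.
\item Apply a common sequence of $j<t$ inputs to the points of a cell of level $t$, and let those that are then in $S$ follow the feedback $\kappa$ until time $t$. At most $2^{\varepsilon t}$ input sequences occur.
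\end{enumerate}
\end{lemma}
\begin{proof}
If $x$ and $x'$ are served by the same leaf, then $x-x'$ and $A^t(x-x')$ lie in $Q-Q$. By \eqref{eq:jordan}, polynomially many cells suffice in 1).

For 2), the first $k$ inputs produced by $\kappa$ are determined by the position of the state relative to finitely many computable hyperplanes. Their normals have the form $(A^\top)^sa$, where $1\le s\le k$ and $a$ is a normal in the description of $S$. So they have at most $C_0k$ directions, with $C_0$ independent of $k$. Let $\delta>0$ be smaller than the distance between any two distinct parallel ones. The convex hull of a set of diameter at most $\delta$ meets at most $C_0k$ of the hyperplanes. Such a set therefore produces at most $(2C_0k+1)^d$ sequences of $k$ inputs. Fix $k$ so that this number is at most $2^{\varepsilon k/2}$.

By \eqref{eq:jordan}, the states in question form at time $j$ a set of diameter at most $p(t)$ in the norm $\max_{0\le s\le t-j}\|A^sx\|$. Split it into at most $(1+4p(t)/\delta)^d$ parts of diameter at most $\delta$ in this norm. States of one part that have received the same inputs stay within distance $\delta$ of each other until time $t$. Applying the previous bound every $k$ steps gives at most $2^{\varepsilon(t+k)/2}$ sequences per part.
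\end{proof}

The next lemma is the mass distribution principle for a convex set. It allows a cover by cells of many levels to be replaced by a cover of a single level.

\begin{lemma}\label{lem:convex}
Let $E\subseteq Q$ be nonempty and convex, let $R\ge0$, and put $\phi(t):=2^{-Rt}\vol(\Lambda^tE+[0,1]^d)$. Then $\phi$ is convex, and $E$ meets at most $2^d2^{Rt}\phi(t)$ cells of level $t$. If finitely many cells of levels $t_i$ cover $E$, then
\[
\min_i\phi(t_i)\le6^d\sum_i2^{-Rt_i}.
\]
\end{lemma}
\begin{proof}
Let $E_I$ be the projection of $E$ onto the coordinates in $I$, with $\vol(E_\varnothing):=1$. Adding the edges of the cube one at a time gives, for $a>0$,
\[
\vol(\Lambda^tE+[0,a]^d)=\sum_I a^{d-\#I}\vol(E_I)\prod_{i\in I}\lambda_i^t .
\]
With $a=1$ this shows that $\phi$ is convex. With $a=2$ it bounds the number of cells, since every unit cube meeting $\Lambda^tE$ lies in $\Lambda^tE+[-1,1]^d$.

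Let $\sigma$ be the uniform probability measure on $E$ in its affine hull, and let $Z$ be a cell of level $t$. Take a maximal family $x_1,\dots,x_N\in E$ with $\|\Lambda^t(x_i-x_j)\|\ge1$ for $i\ne j$. Maximality gives $2^{Rt}\phi(t)\le3^dN$. The sets $\frac12(x_i+(E\cap Z))$ are disjoint subsets of $E$, each of measure at least $2^{-d}\sigma(Z)$. Hence $\sigma(Z)\le6^d2^{-Rt}/\phi(t)$. Summing over the cover proves the last claim.
\end{proof}

\begin{lemma}\label{lem:depth}
Given a rational $\varepsilon>0$, one can compute a depth $H$ with the following property. If there is a safe tree of rate $R\le\log N_*$, then there is one of depth at most $H$ and rate at most $R+4\varepsilon$.
\end{lemma}
\begin{proof}
Fix a binary prefix code for the positive integers with lengths $\ell(t)\le2\log t+2$. Choose $n\ge n_0$ such that $3^{d+1}\le2^{\varepsilon n}$ and $\ell(t)\log(2(\#U_0)^2)\le\varepsilon t$ for all $t\ge n$.

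Call a leaf of the given tree \emph{short} if its depth is at most $n$. The \emph{trunk} is the union of the paths to the short leaves. A \emph{slot} is a child of a trunk node that is not in the trunk. If there are no short leaves, the root is the only slot. Short leaves and slots have depth at most $n$ and cost at most $n\log N_*$, because siblings have equal cost. By \eqref{eq:kraft}, there are at most $N_*^n$ of them.

For a slot $\nu$, let $S_\nu$ be the set of states that the inputs on its path keep in $S$ at the times $0,\dots,|\nu|$. The set $S$, the sets $S_\nu$ and the sets served by short leaves are unions of faces of one hyperplane arrangement. These faces are convex. From the data and $n$ we compute a bound $J\ge N_*^n$ on their number.

An \emph{$R'$-code} assigns to each slot $\nu$ a finite family $\mathcal C_\nu$ of cells of levels greater than $n$, subject to two conditions. First, every $x\in S$ not served by a short leaf lies in $S_\nu\cap Z$ for some $\nu$ and $Z\in\mathcal C_\nu$. Second, giving a cell of level $t$ the weight $2^{-R't}$, the total weight of $\mathcal C_\nu$ is at most $2^{-c(\nu)}$.

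\emph{Step 1: there is an $(R+\varepsilon)$-code.} Each leaf $\nu'$ of depth $t>n$ lies below a slot $\nu$, and the states it serves lie in $S_\nu$. Put the cells of Lemma~\ref{lem:cells}.1 into $\mathcal C_\nu$. Their weight is at most $2^{-Rt}\le2^{-c(\nu')}$, so \eqref{eq:kraft} gives the second condition.

\emph{Step 2: there is an $(R+2\varepsilon)$-code with bounded levels.} Let $f>m>n$ be chosen below. Replace each cell of level at most $m$ in the code of Step~1 by the block of $3^d$ cells of the same level centred at it. Remove the cells of level greater than $m$, which we call deep.

A \emph{piece} is a nonempty intersection of a face in $S$ with a cell of level $m$. If one point of a piece is served by a short leaf, then all are. If one point satisfied the first condition through a cell of level at most $m$, then all points satisfy it through the enlarged cell. Every other piece $E$ is covered by the deep cells that meet it and belong to slots $\nu$ with $E\subseteq S_\nu$. Let $w(E)\le1$ be their total weight in the code of Step~1, and assign $E$ to a slot that contributes most to $w(E)$. There are at most $J$ slots, and a deep cell meets at most $2^dJ$ pieces. Hence
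\begin{equation}\label{eq:sum}
\sum_{E\text{ assigned to }\nu}w(E)\le2^dJ^2\,2^{-c(\nu)} .
\end{equation}

Apply Lemma~\ref{lem:convex} to $E$ with the rate $R+\varepsilon$. It gives a level $t>m$ with $\phi(t)\le6^dw(E)$. If $t>f$, then convexity of $\phi$ on $[0,t]$ gives
\[
\phi(f)\le G:=\max\{6^d,\vol(Q+[0,1]^d)\}.
\]
Add to the family of the slot of $E$ all cells of level $\min\{t,f\}$ that meet $E$. This restores the first condition. At the rate $R+2\varepsilon$, the added cells weigh at most
\[
12^d\,2^{-\varepsilon m}w(E)+2^dG\,2^{-\varepsilon f}.
\]
Let $J_m$ be a computable bound on the number of pieces. By \eqref{eq:sum} and $2^{-c(\nu)}\ge1/J$, the new family of $\nu$ weighs at most $2^{-c(\nu)}$ times
\[
3^d2^{-\varepsilon n}+24^dJ^2\,2^{-\varepsilon m}+2^dGJJ_m\,2^{-\varepsilon f}.
\]
The first term is at most $1/3$. Choose $m$, and then $f$, so that the other two are at most $1/3$. These choices do not depend on the tree, and all levels are now at most $f$.

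\emph{Step 3: from the code to a safe tree.} Keep the trunk and the slots, and rebuild the subtrees below the slots. Route each state not served by a short leaf to a slot $\nu$ and a cell of $\mathcal C_\nu$ given by the first condition. Let $t>n\ge|\nu|$ be the level of that cell.

From time $|\nu|$ on, the inputs follow $\kappa$. For $\ell(t)$ steps, each symbol consists of the current input and one bit of the codeword of $t$. The next symbol specifies all remaining inputs up to depth $t+\ell(t)$, and there is no branching after it. We keep only the slots and new nodes that are used by some state.

The family $\mathcal C_\nu$ has at most $2^{(R+2\varepsilon)t-c(\nu)}$ cells of level $t$. By Lemma~\ref{lem:cells}.2, each yields at most $2^{\varepsilon t}(\#U_0)^{\ell(t)}$ input sequences. The new leaf therefore has cost at most
\[
(R+3\varepsilon)t+\ell(t)\log\big(2(\#U_0)^2\big)\le(R+4\varepsilon)t .
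\]
The costs of the short leaves have not increased. The new tree is safe and has depth at most $H:=f+\lceil2\log f\rceil+2$.
\end{proof}

\begin{theorem}[computation of the entropy]\label{thm:alg}
Consider a rational linear system with $W=\{0\}$, semilinear sets $U,Q,T$, bounded $Q$, $S\ne\varnothing$ and $h(Q,T)<\infty$.
\begin{enumerate}
\item If $S$ is not finitely invariant, then $h(Q,T)=\log N_*$.
\item If $S$ is finitely invariant, then $h(Q,T)\le\log\det\Lambda$. In particular, $h(Q,T)=0$ if also the spectral radius of $A$ is at most one.
\item There is an algorithm that, given such data and a rational $\varepsilon>0$, computes $h(Q,T)$ with error at most $\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:safe} throughout. There is a safe tree of depth one and rate $\log N_*$, and the root of every safe tree has at least $N_*$ children. If $S$ is not finitely invariant, then every safe tree has a leaf of depth one. This proves 1).

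If $S$ is finitely invariant, cover it by $O((\det\Lambda)^t)$ cells of level $t$. Attach to the root one chain for each sequence of $t$ inputs produced by $\kappa$. By Lemma~\ref{lem:cells}.2, this safe tree has rate at most $\log\det\Lambda+\varepsilon+O(1/t)$ for large $t$. This proves 2).

For 3), find $N_*$ by testing $1,2,\dots$ inputs with \cite{Tarski}, and decide finite invariance by Lemma~\ref{lem:dec}. If it fails, use 1). Otherwise compute $H$ from Lemma~\ref{lem:depth}. There are finitely many rooted trees of depth at most $H$ and rate at most $\log N_*+4\varepsilon$. For each of them, the existence of inputs that make it safe is decidable. The least rate among those that can be made safe lies between $h(Q,T)$ and $h(Q,T)+4\varepsilon$. It remains to rescale $\varepsilon$.
\end{proof}

\section{Examples}

We give one uncomputable entropy, and then the exact values for the two continuous-space examples of \cite{TZ}.

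\begin{example}
Enumerate all programs by $e=1,2,\dots$ and put $h:=1-\sum_{e\text{ halts}}4^{-e}$. Running the programs in parallel approximates $h$ from above. If $h$ were computable, the base-$4$ digits of $1-h$ would solve the halting problem. By Theorem~\ref{thm:main}, $h$ is the entropy of a single rational linear system with a scalar disturbance, $A^2=0$ and box constraints.
\end{example}

\begin{example}
Example~2 of \cite{TZ} has $x'=0.5x+u$, $U=\{-0.5,0.75\}$, $T=[0,1.4]$ and $S=[2,6]$. The input $0.75$ maps $[3.75,6]$ into $[2,3.75]$, and the input $-0.5$ maps the latter interval into $T$. So the entropy is finite. The state $2$ has the successors $0.5\in T$ and $1.75\notin Q$, so $S$ is not finitely invariant. The input $-0.5$ sends the state $4$ to $1.5\notin Q$, so $N_*=2$. Theorem~\ref{thm:alg} gives $h(Q,T)=1$.
\end{example}

\begin{example}
For the three-room model in Example~3 of \cite{TZ}, with $Q=[17.4,24]^3$ and $T=[22,24]^3$, the abstraction used there gives the upper bound $6.1699$. Apply the admissible constant input $4/9$ in each room. The deviations $x_i$ of the temperatures from $23$ then satisfy
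\[
x_i'=0.015\,x_i+0.45\,(x_{i-1}+x_{i+1}),
\]
with indices modulo $3$. The coefficients are nonnegative and sum to $0.915$, so $Q$ is invariant. Since $5.6\cdot0.915^{20}<1$, every state is in $T$ after $20$ steps. Hence $h(Q,T)=0$, and the bound from a particular abstraction can be far from the entropy.
\end{example}

\section{Conclusion}

The finite reachability entropies of rational linear systems with polytopic data are exactly the nonnegative upper semicomputable numbers. Either a scalar disturbance or a restricted initial set suffices to produce all of them, so a convergent sequence of upper bounds is the most that a general numerical method can provide. When both features are absent, a finite entropy can be computed to any accuracy. The systems of Theorem~\ref{thm:main} have large dimension and rely on exact coefficients, and the algorithm of Theorem~\ref{thm:alg} is not efficient. We do not know the least dimension in which an uncomputable value occurs.

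\end{document}
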